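# Sampling Multiway Contingency Tables with Logarithmically Large Entries

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Fix $d$, and consider arrays of format $n_1\times\dots\times n_d$ with every $n_i\ge2$. They have $N=n_1\cdots n_d$ *cells*.Let $\mathcal F$ be a nonempty family of proper subsets of $\{1,\dots,d\}$, closed under taking subsets. For $F\in\mathcal F$, fixing the coordinates in $F$ singles out a set of cells, called an $F$-*slice*, or simply a *slice*. Suppose that each slice is given an integer sum, and each cell $c$ is given integer bounds $l_c\le u_c$, where $u_c=\infty$ is allowed. Write $I$ for the set of integer arrays with these s and bounds. Its elements are the *tables*, and the sums are their *margins*. Ordinary tables have $l_c=0$ and $u_c=\infty$.

We study the following problems, for a given error $0<\epsilon\le1/4$.

1) Estimate $|I|$ to within a factor $1\pm\epsilon$.

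2) Draw an element of $I$ whose distribution is within variation distance $\epsilon$ of uniform.

The second problem arises in the volume test of Diaconis and Efron [10], and in its analogues for hierarchical log-linear models [11]. For ordinary two-way tables, Dyer, Kannan and Mount [12] solved both problems in polynomial time when every row and column has average entry $\Omega(N)$. They round a random point of a polytope. Kannan and Vempala [14] extended this method to general polytopes with inradius somewhat larger than the dimension. Morris [19] reduced the average entry needed for square tables to order $N^{3/4}\log N$. Recent preprints [21] remove all restrictions in the two-way case; see also [8].

The two-way case is special, because its tables are network flows. For three-way tables with all line sums prescribed, it is NP-complete to decide whether $I$ is empty [13], and these tables encode all bounded integer programs [9]. Some hypothesis is therefore needed. The rounding method still applies, but it needs entries polynomial in $N$, since it must make the number of tables comparable to a volume. For one-way margins there are also asymptotic formulas [3, 5], which assume that the maximum entropy table has entries of comparable size.

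We show that entries of logarithmic size suffice for every pattern of margins, provided that the slices have at least logarithmically many cells. A constant proportion of the cells need not be large at all. Put $L=\log(N/\epsilon)$, and call $s_c(y)=\min(y_c-l_c,\,u_c-y_c)$ the *slack* of the array $y$ at $c$. Call an input $(\sigma,\theta)$-*loose* if

- $I$ is nonempty and every slice has at least $\sigma$ cells, and
- in each slice of a uniformly random table, the expected proportion of cells with slack less than $\sigma$ is at most $\theta$.

Our main result (Theorems 2 and 3) is this. **There are constants $C,\theta>0$, depending only on $d$, such that both problems can be solved on every $(CL,\theta)$-loose input in randomized time polynomial in $N$, $1/\epsilon$ and the binary length of the data.** The exceptional cells may be sparse, tightly bounded or forced to be zero. No starting table is needed. The hypothesis need not be checked in advance, since on every input the algorithm is unlikely to do anything other than answer correctly or report failure.

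For ordinary tables whose slices have at least $CL$ cells, we also give two sufficient conditions on the margins alone (Theorem 4).

- $\mathcal F$ is decomposable, and each slice has average entry at least $CL$. This includes one-way margins in every dimension. It is the hypothesis of [12] with $N$ replaced by $\log(N/\epsilon)$.
- $d=3$, all line sums are prescribed, and they are the line sums of some real array with entries in $[\lambda,K\lambda]$, where $\lambda\ge CK^2L$. In particular, any observed table with entries in such a range will do.

Neither condition refers to the maximum entropy table, which can be very unbalanced even when the margins are comparable [2]. In the other direction, the constant $\theta$ cannot exceed $1/2$ for $d=3$ unless NP = RP (Theorem 1).

We do not compare $|I|$ with a volume. We add Gaussian noise of variance $O(L)$ to a random table, and show that the resulting density is almost exactly log-concave wherever each slice has only a small proportion of its cells near their bounds. Gaussian smoothing has been used to obtain log-concavity for spin systems by Bauerschmidt and Bodineau [4]. We also use the lattice smoothing of Micciancio and Regev [18], and we split a covariance matrix as Peikert does in [22]. Our use of short integer moves is related to the local decodability of Kuperberg, Lovett and Peled [15].

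The results have limits. The hypothesis involves $\epsilon$, so slack of order $\log N$ gives inverse polynomial accuracy only. Our $\theta$ is very small, and the running time is a polynomial of high degree.

## 2 Preliminaries and Notation

Let $V$ be the space of real arrays with all slice sums zero. Let $\Pi$ be the orthogonal projection onto $V$, and let $\Lambda=V\cap\mathbf Z^N$. Let $A$ be the set of real arrays with the prescribed margins. We assume that $A$ is nonempty, since otherwise $I$ is empty. Thus $A$ is a translate of $V$. Volume in $V$ and its translates is scaled so that $\Lambda$ has determinant 1.

We write $e_c$ for the unit array at the cell $c$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. It bounds the spectral norm when the matrix is symmetric.

All constants depend only on $d$. Put
$$\Delta=3^d,\qquad \beta=\frac1{320\Delta},\qquad \tau=\lceil C_1L\rceil,\qquad \tau'=\frac{39}{40}\tau,\qquad w=13\Delta\tau,\qquad \delta=e^{-\tau/(5\Delta^4)}.$$
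The constant $C_1$ is large. By increasing it, we can make $\delta$ smaller than any fixed power of $\epsilon/(N\tau)$. We write $f\approx g$ for $f=e^{O(\delta)}g$.

A set $J$ of cells is *sparse* if it contains at most a proportion $4\beta$ of each slice. Let
$$\Omega=\{y\in\mathbf R^N: s_c(y)\ge-\tau\ \text{for all }c\},\qquad J(y)=\{c:s_c(y)<w\}.$$
An array $y$ is *good* if $y\in\Omega$ and $J(y)$ is sparse. For a slice $S$, define
$$h_S(y)=\frac1{|S|}\sum_{c\in S}\Big(1-\frac{s_c(y)}{6w}\Big)_+,\qquad G_t=\{y\in\Omega: h_S(y)\le t\text{ for all }S\}.$$
Put $G=G_{2\beta}$ and $G'=G_\beta$. Each summand is convex and is at most 2 on $\Omega$. So the sets $G_t$ are convex and $G_2=\Omega$. They meet $A$ in bounded sets, because the grand total is prescribed.

If $y\in G$, the cells with slack below $3w$ form a sparse set. Hence
$$\text{every point of }G\text{ is good, and so is its midpoint with any point of }\Omega.\tag{1}$$

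We use four known results.

**Fact 1** [23, 7]. *Marginals of log-concave functions are log-concave. A measure $\mu$ with a log-concave density satisfies $\mu(\sum q_iX_i)\ge\prod\mu(X_i)^{q_i}$ whenever $q_i>0$ and $\sum q_i=1$. A probability density proportional to the $N(0,M)$ density times a log-concave function has covariance at most $M$.*

**Fact 2** [18, Lemmas 3.3 and 4.4]. *Let a lattice $\Gamma$ of rank $k$ be generated by vectors of length at most $\ell$. Let $\gamma$ be the spherical Gaussian density on its span, with variance at least $\ell^2\log(2k(1+1/\eta))$. Then $\det\Gamma\cdot\sum_{v\in\Gamma}\gamma(z-v)$ lies in $[1-\eta,1+\eta]$ for every $z$ in the span.*

**Fact 3** [17, Lemma 7.1; 6, Lemma 2.3]. *Given such generators, the discrete Gaussian distribution on any coset of $\Gamma$, with variance parameter at least $\ell^2\log(2k+4)$, can be sampled in polynomial time.*

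**Fact 4** [1, 16]. *Let $f$ be log-concave on a $k$-dimensional polytope given by a rational linear program, and suppose $\max f/\min f\le e^D$ there. In polynomial time, with $\mathrm{poly}(k,D,1/\eta)$ evaluations of $f$, one can sample from the density proportional to $f$ within distance $\eta$, and estimate $\int f$ within a factor $1\pm\eta$ with probability $1-\eta$.*

In Fact 4, one first rounds the polytope by an affine map, and then runs Metropolis walks for increasing powers of $f$. The values of $f$ enter only through acceptance probabilities and averages. By coupling the walks, it is therefore enough to evaluate $f$ with inverse polynomial relative error and failure probability. As usual, real numbers are kept to polynomially many bits.

## 3 Hardness of counting when half the cells are tight

**Theorem 1** *Fix $\theta>1/2$. For three-way tables with prescribed line sums and cell bounds, it is NP-hard to distinguish inputs with $I=\emptyset$ from $(N^{1/3},\theta)$-loose inputs.*

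**Proof** Let $T\subseteq\{1,\dots,m\}^3$ be an instance of three-dimensional matching, with $m$ large. Divide a $2m\times2m\times2m$ array into eight blocks indexed by $\{0,1\}^3$. In the four blocks of even weight, use the bounds $[0,\infty]$. In block 111, give the cells of $T$ the bounds $[0,1]$. Fix every other cell at 0. Prescribe the line sums of the array that equals $\lambda=N^3$ on the even blocks, 1 on the main diagonal of block 111, and 0 elsewhere.

Consider any table. Block 110 has all its line sums in the first two directions equal to $\lambda m$, since these lines continue through zero blocks. So its planes with first or second coordinate fixed have sum $\lambda m^2$. Adding up line sums in the third direction shows that the corresponding planes of block 111 have sum 1. Block 101 gives the same conclusion for the third coordinate. Thus block 111 holds a perfect matching in $T$.

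Conversely, place any perfect matching of $T$ in block 111. In each direction, its line sums differ from those of the diagonal by a difference of two permutation matrices. Start with $\lambda$ throughout the adjacent even block, and subtract this difference from one layer. This gives a table $x$ whose entries in the even blocks are at least $\lambda-1$.

It remains to check looseness. Fix the matching. Let $Q(t)$ be the set of real fillings of the even blocks with the required line sums and all entries at least $t$. The alternating moves on adjacent $2\times2\times2$ boxes form a basis for the lattice of differences of integer fillings, and each cell lies in at most eight of them. Tile space by the corresponding parallelepipeds, as in [12]. There are then at most $\operatorname{vol}Q(-8)$ nonnegative integer fillings. At least $\operatorname{vol}Q(N+8)$ of them have all entries at least $N$.

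The contraction towards $x$ with ratio $1-(N+16)/(\lambda+7)$ maps $Q(-8)$ into $Q(N+8)$. So the ratio of these volumes is $1-O(1/N)$. Half of each line lies in an even block. Hence the expected proportion of its cells with slack below $N$ is $1/2+O(1/N)$. □

## 4 Sampling multiway tables: Reduction to log-concave sampling

Let $\gamma$ be the density on $V$ of the distribution $N(0,\tau\Pi)$. For $y\in A$ and a set $J$ of cells, put
$$\Phi(y)=\sum_{x\in I}\gamma(y-x),\qquad \Phi_J(y)=\sum_{x\in I_J}\gamma(y-x).$$
Here $I_J$ is the set of integer points of $A$ that obey the bounds at the cells of $J$. Clearly $\int_A\Phi=|I|$ and $\Phi\le\Phi_J$.

We show that $\Phi_J$ is nearly log-concave when $J$ is sparse. We then show that at a good point $y$, only the bounds in $J(y)$ matter. We begin with a supply of short lattice vectors.

Let $E_F$ be the operator that averages an array over each $F$-slice. Given a reference cell $c'$, let $c[F]$ be the cell that agrees with $c$ in the coordinates of $F$ and with $c'$ in the others.

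**Lemma 1** *There are integers $\alpha_F$ with $1+\sum_{F\in\mathcal F}|\alpha_F|\le\Delta$ and $\Pi=\mathrm{Id}-\sum_F\alpha_FE_F$. For each choice of $c'$, the arrays*
$$g(c,c')=e_c-\sum_{F\in\mathcal F}\alpha_Fe_{c[F]}$$
*generate $\Lambda$ as $c$ runs over the cells. Also, $A$ contains an integer point.*

**Proof** The $E_F$ are orthogonal projections with $E_FE_{F'}=E_{F\cap F'}$, and $V$ is the intersection of their kernels. So $\Pi=\prod_F(\mathrm{Id}-E_F)$. Expand this product using only the intersection rule, and call the result $\mathrm{Id}-\sum\alpha_FE_F$.

For any $T\subseteq\{1,\dots,d\}$, the numbers $\mathbf 1[T\subseteq F]$ obey the same rule. Substituting them gives $\sum_{F\supseteq T}\alpha_F=\mathbf 1[T\in\mathcal F]$. By Möbius inversion,
$$\alpha_F=\sum_{T\in\mathcal F,\,T\supseteq F}(-1)^{|T\setminus F|}.$$
Hence $\sum|\alpha_F|\le\sum_{T\in\mathcal F}2^{|T|}<3^d$.

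Define $R_Fe_c=e_{c[F]}$. This operator moves the sum of each $F$-slice into one cell of that slice, and again $R_FR_{F'}=R_{F\cap F'}$. So the integer matrix
$$R=\prod_F(\mathrm{Id}-R_F)=\mathrm{Id}-\sum_F\alpha_FR_F$$
maps into $V$ and fixes $V$ pointwise. Its columns $g(c,c')$ therefore generate $\Lambda$. Finally, if $x\in A$, then $x-Rx=\sum\alpha_FR_Fx$ is an integer point of $A$. □

Note that if $c'$ is uniformly random, then $c[F]$ is uniform on the $F$-slice through $c$.

**Lemma 2** *Let $J$ be sparse. Then the principal submatrix $\Pi_{JJ}$ satisfies $\|\mathrm{Id}-\Pi_{JJ}\|_\infty\le1/80$. The restriction map $\Lambda\to\mathbf Z^J$ is onto. Its kernel $\Lambda_J$ is generated by vectors of length at most $2\Delta^2$, which can be found in polynomial time.*

**Proof** Each row of $(E_F)_{JJ}$ has sum at most $4\beta$, and $4\beta\Delta=1/80$. This gives the first claim.

Let $c\in J$. For random $c'$, the probability that some $c[F]$ lies in $J$ is at most $2^d\cdot4\beta<1$. So some $g_c=g(c,c')$ restricts to $e_c$ on $J$, and the restriction map is onto. The map $x\mapsto x-\sum_{c\in J}x_cg_c$ projects $\Lambda$ onto $\Lambda_J$. It multiplies $\ell_1$ norms by at most $1+\Delta$. Apply it to the generators of Lemma 1. □

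Let $\gamma_1$ be the density of $N(0,\tau')$, and put $\varphi_c(t)=\sum_{k=l_c}^{u_c}\gamma_1(t-k)$.

**Lemma 3** *There is a log-concave function $\psi_c$ on $\mathbf R$ with $\varphi_c\le\psi_c\le e^{\delta/N}\varphi_c$. Almost everywhere,*
$$|(\log\psi_c)'(t)|\le\frac{3\,(\operatorname{dist}(t,[l_c,u_c])+\tau)}{\tau'}.$$
*If $u_c=\infty$, then $\psi_c$ is nondecreasing.*

**Proof** Drop the subscript. We have
$$\varphi(t+v)\varphi(t-v)=\frac1{2\pi\tau'}\sum_{k,k'}e^{-(k+k'-2t)^2/4\tau'}\,e^{-(k-k'-2v)^2/4\tau'}.$$
Fix $k+k'$. Then $j=k-k'$ runs over the integers of one parity in an interval symmetric about 0. The ratio of $\sum_je^{-(j-2v)^2/4\tau'}$ to its value at $v=0$ equals $e^{-v^2/\tau'}$ times the mean of $\cosh(jv/\tau')$ under the weights $e^{-j^2/4\tau'}$. Widening the interval cannot decrease this mean.

For the whole parity class, Fact 2 bounds the ratio by $(1+\eta)/(1-\eta)$, with $\eta=\delta/(10N)$. Thus $f=\log\varphi$ satisfies
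$$f(t)\ge\tfrac12\big(f(t+v)+f(t-v)\big)-2\eta.$$

We now argue as in [20]. On any closed interval, let $b$ be the largest amount by which the chord exceeds $f$. A point attaining $b$ is the midpoint of the nearer endpoint and another point of the interval. So $b\le b/2+2\eta$, that is, $b\le4\eta$. The least concave majorant of $f$ is the supremum of its chords, and is therefore at most $f+4\eta$. Take it to be $\log\psi$.

Put $r=\operatorname{dist}(t,[l,u])+\tau$. Then $\psi(t)\le2$ and $\psi(t\pm r)\ge\gamma_1(2r)$. By concavity,
$$|(\log\psi)'(t)|\le\frac1r\log\frac2{\gamma_1(2r)}\le\frac{3r}{\tau'}.$$
If $u=\infty$, the concave function $\log\psi$ is bounded below as $t\to\infty$, so it is nondecreasing. □

For sparse $J$, put $M=\tau\Pi_{JJ}-\tau'\,\mathrm{Id}$. By Lemma 2, the eigenvalues of $M$ lie in $[\tau/80,\tau/40]$, and $\|M\|_\infty\le3\tau/80$. For $y\in\mathbf R^N$ define
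$$\Psi_J(y)=\mathop{\mathbf E}_{\xi\sim N(0,M)}\ \prod_{c\in J}\psi_c(y_c+\xi_c),\qquad \Psi(y)=\min_{J\text{ sparse}}\Psi_J(y).\tag{2}$$
Each $\Psi_J$ is log-concave by Fact 1, and so $\Psi$ is log-concave. Note that $\Psi\le\Psi_\emptyset=1$, that $\Psi_J$ depends only on the entries in $J$, and that $\Psi$ does not depend on the margins.

**Lemma 4** *If $J$ is sparse, then $\Phi_J\approx\Psi_J$ throughout $A$.*

**Proof** Let $z\in\mathbf Z^J$. By Lemmas 1 and 2, the integer points $x\in A$ with $x_J=z$ form a coset of $\Lambda_J$. By Fact 2, the sum of $\gamma(y-x)$ over this coset is within a factor $1\pm\delta$ of the integral over its affine span, with volume normalized by $\Lambda_J$. Since $\Lambda/\Lambda_J\cong\mathbf Z^J$, this integral is the density of $N(0,\tau\Pi_{JJ})$ at $y_J-z$.

Now $\tau\Pi_{JJ}=M+\tau'\,\mathrm{Id}$. So that density equals $\mathbf E\prod_{c\in J}\gamma_1(y_c+\xi_c-z_c)$. Summing over the $z$ that obey the bounds gives $\mathbf E\prod_{c\in J}\varphi_c(y_c+\xi_c)$. Apply Lemma 3. □

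By the *tilted law* of $\xi$ at $y$, we mean $N(0,M)$ reweighted by the product in (2).

**Lemma 5** *Let $J$ be sparse and $y\in\Omega$. Then $p=\nabla\log\Psi_J(y)$ satisfies $\|p\|_\infty\le11$. Under the tilted law, each $\xi_c$ has variance at most $\tau$ and mean of absolute value at most $\tau$.*

**Proof** Regard $p$ as a vector indexed by $J$, and take expectations under the tilted law. Differentiation gives $p_c=\mathbf E(\log\psi_c)'(y_c+\xi_c)$. Integration by parts gives $\mathbf E\xi=Mp$. Fact 1 gives $\operatorname{Var}\xi_c\le\tau$. Hence
$$\mathbf E|\xi_c|\le\tau+\frac{3\tau}{80}\|p\|_\infty.$$
As $y_c$ is within $\tau$ of $[l_c,u_c]$, Lemma 3 yields
$$\|p\|_\infty\le\frac3{\tau'}\Big(3\tau+\frac{3\tau}{80}\|p\|_\infty\Big)\le9.3+0.12\|p\|_\infty.$$
So $\|p\|_\infty\le11$, and $\|Mp\|_\infty\le\tau$. □

**Proposition 1** *We have $\Phi\le e^{O(\delta)}\Psi$ throughout $A$. If $y\in A$ is good, then*
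$$\Phi(y)\approx\Phi_{J(y)}(y)\approx\Psi_{J(y)}(y)\approx\Psi(y).$$

**Proof** The first claim follows from $\Phi\le\Phi_J$ and Lemma 4.

Let $y$ be good and $J=J(y)$. Choose $x\in I_J$ with probability proportional to $\gamma(y-x)$. Fix a cell $c$ and put $v=\pm\Pi e_c$. Then $\|v\|_2\le1$, $\|v\|_1\le\Delta$ and $v\cdot(x-y)=\pm(x_c-y_c)$. Completing the square gives
$$\mathbf Ee^{v\cdot(x-y)}=e^{\tau\|v\|_2^2/2}\,\frac{\Phi_J(y+\tau v)}{\Phi_J(y)}\le2e^{\tau/2+11\Delta\tau}.$$
The inequality uses Lemma 4, the tangent plane to $\log\Psi_J$ at $y$, and Lemma 5. By Markov's inequality, $\Pr(|x_c-y_c|>w)\le4e^{-\tau}$.

The cells outside $J$ have slack at least $w$ in $y$. So $x\in I$ with probability at least $1-4Ne^{-\tau}$, which means that $\Phi(y)\approx\Phi_J(y)$. Finally,
$$\Psi(y)\le\Psi_J(y)\approx\Phi_J(y)\approx\Phi(y)\le e^{O(\delta)}\Psi(y).\qquad\square$$

## 5 The Algorithm

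Let $\epsilon_1$ be a sufficiently small constant multiple of $\epsilon$.

**The Algorithm**

I. Report failure if $G\cap A$ has volume zero. Otherwise, draw samples from the density proportional to $\Psi$ on $G\cap A$. Use enough samples to estimate the probability of lying outside $G'$ to within $\epsilon_1/3$, with confidence $1-\epsilon_1$. Report failure if the estimate exceeds $3\epsilon_1/2$.

II. Estimate $\int_{G\cap A}\Psi$ to within a factor $1\pm\epsilon_1$, with confidence $1-\epsilon_1$. Output the estimate.

III. Draw a fresh point $y$ from the same density, and put $J=J(y)$. Both $y$ and $\xi$ below are drawn to within distance $\epsilon_1$.

 a. Draw $\xi$ from the tilted law at $y$.

 b. Independently for each $c\in J$, choose an integer $z_c\in[l_c,u_c]$ with probability proportional to $\gamma_1(y_c+\xi_c-z_c)$.

 c. Among the integer points $x\in A$ with $x_J=z$, choose one with probability proportional to $\gamma(y-x)$. Output it if it lies in $I$. Otherwise report failure.

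The algorithm succeeds under the following condition:
$$\int_{G'\cap A}\Psi\ \ge\ (1-\epsilon_1)\int_{G\cap A}\Psi\ >\ 0.\tag{3}$$

**Theorem 2** *For fixed $d$, the algorithm runs in time polynomial in $N$, $1/\epsilon$ and the binary length of the data. On every input:*

*(i) the probability that it outputs an estimate outside $(1\pm\epsilon)|I|$ is at most $\epsilon$;*

*(ii) either it reports failure with probability at least $1-\epsilon$, or its output table, given that there is one, is within distance $\epsilon$ of uniform on $I$.*

*If (3) holds, it reports failure with probability at most $\epsilon$, and so solves both problems.*

**Proof** We first consider the running time. The set $G\cap A$ is given by a linear program, with one extra variable for each cell.

Let $y\in G\cap A$. By Proposition 1, to evaluate $\Psi(y)$ it is enough to evaluate the integral in (2) for $J=J(y)$. Its integrand is log-concave in $\xi$. By Lemma 5 and the exponential tails of log-concave laws, restricting to $\|\xi\|_\infty\le\tau^2$ loses a proportion $O(\delta)$. On this cube, the logarithm of the integrand varies by $\mathrm{poly}(N,\tau)$. The integrand can be computed with relative error $O(\delta)$, using $\varphi_c$ in place of $\psi_c$ and truncating the sums. So Fact 4 evaluates $\Psi(y)$, and also carries out Step IIIa.

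The contribution from $\|\xi\|_\infty\le\tau$ shows that $e^{-O(N\tau)}\le\Psi\le1$ on $G\cap A$. So a second use of Fact 4 samples $y$ and carries out Step II. Every accuracy needed in these two uses is a fixed power of $\epsilon/(N\tau)$, and we choose $C_1$ so that $\delta$ is smaller. Step IIIc follows from Lemma 2 and Fact 3.

We now prove correctness. Put $\mu(t)=\int_{G_t\cap A}\Psi$. If $\mu(2\beta)=0$ or $\mu(\beta)<(1-2\epsilon_1)\mu(2\beta)$, then Step I reports failure with probability at least $1-\epsilon_1$. In that case (i) and (ii) hold, so suppose otherwise.

The set $\{(y,t):y\in G_t\}$ is convex, so $\mu$ is log-concave by Fact 1. Hence
$$\int_{\Omega\cap A}\Psi=\mu(2)\le(1-2\epsilon_1)^{-2/\beta}\mu(2\beta).$$
A table plus $N(0,\tau\Pi)$ noise lies in $\Omega$ except with probability at most $2Ne^{-\tau/2}\le\delta$. By Proposition 1,
$$|I|\approx\int_{\Omega\cap A}\Phi\le e^{O(\delta)}\mu(2)\le(1+O(\epsilon_1))\mu(2\beta),\qquad \mu(2\beta)\approx\int_{G\cap A}\Phi\le|I|.$$
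This proves (i). It also shows that the point $y$ of Step III is within distance $O(\epsilon_1)$ of the density $\Phi/|I|$.

Suppose $y$ had exactly that density, and $x\in I$ were chosen with probability proportional to $\gamma(y-x)$. Then $x$ would be exactly uniform. By the proof of Lemma 4, Steps IIIa–c make this choice from $I_J$, with error $O(\epsilon_1)$. By Proposition 1, replacing $I_J$ by $I$ changes the choice by $O(\delta)$. This proves (ii), and shows that Step III fails with probability $O(\epsilon_1)$.

Under (3), Step I fails with probability at most $\epsilon_1$, which gives the last claim. □

## 6 Bound on the probability of failure

**Theorem 3** *There are constants $C,\theta>0$, depending only on $d$, such that every $(CL,\theta)$-loose input satisfies (3).*

Looseness says that each slice, taken by itself, behaves well with constant probability. We need all slices to behave well at once. We cannot yet treat $\Phi$ as log-concave, because we do not know that the good points carry much of its mass. However, an average of many typical points is good, and we apply Fact 1 to such averages.

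Put $a=\beta/8$ and $\sigma=28\Delta kw$, where $k$ is a large integer constant.

**Lemma 6** *Suppose every slice has at least $\sigma$ cells. Let the numbers $q_c\ge0$ have mean at most $a^2$ on each slice, and let $D_0$ be a set of cells with $q_c\le a$. Then there is $D\subseteq D_0$ with $|D|\ge4^{-d-2}|D_0|$, and there are disjoint sets $U_c\ni c$ for $c\in D$, such that:*

*(i) $\sum_{b\in U_c}q_b\le2a$;*

*(ii) $U_c$ supports an array $g_c\in\Lambda$ with entry 1 at $c$ and $\|g_c\|_\infty\le\Delta$.*

**Proof** Select each $c\in D_0$ independently with probability $4^{-d}/8$. Give it an independent random reference cell $c'$. Put $g_c=g(c,c')$ and $U_c=\{c\}\cup\{c[F]:F\in\mathcal F\}$, so that $|U_c|\le2^d$. Discard a selected $c$ in any of three cases.

- Some $c[F]$ equals $c$. This has probability at most $2^d/\sigma\le1/8$.
- $\sum_Fq_{c[F]}>a$. This has probability at most $2^da\le1/8$.
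- $U_c$ meets $U_b$ for another selected $b$. For any fixed cell, the sum over all $b$ of the probability that $U_b$ contains it is at most $1+|\mathcal F|\le2^d$. So this case has probability at most $2^d\cdot2^d\cdot4^{-d}/8=1/8$.

The expected number of cells that remain is at least $4^{-d-2}|D_0|$. □

**Lemma 7** *Let $X$ be $\Omega$ or $G$, with $\int_{X\cap A}\Phi>0$. Let $\nu$ be the probability measure on $X\cap A$ with density proportional to $\Phi$. Suppose that every slice has at least $\sigma$ cells, and that $q_c=\nu(s_c<\sigma)$ has mean at most $a^2$ on each slice. Then $\nu(G')\ge1-\delta$.*

**Proof** All sets in this proof are taken inside $A$. Let $\hat\nu$ be the log-concave measure with density $\Psi/\int_X\Phi$. By Proposition 1,
$$\nu\le2\hat\nu,\qquad \hat\nu(\text{good points of }X)\le2.\tag{4}$$

*Types.* Call a cell *near* at $y$ if $s_c(y)<6w$. Call a slice *bad* at $y$ if more than a proportion $\beta/4$ of its cells are near. A given slice is bad with $\nu$-probability at most $4a^2/\beta=\beta/16$. If $S$ is not bad, then $h_S\le\beta/2$.

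The *type* $\omega$ of $y$ records which slices are bad. For each cell in their union, it also records whether that cell is near its lower bound, near only its upper bound, or not near. Let $|\omega|$ be the size of this union, and let $X_\omega$ be the set of points of $X$ with type $\omega$.

Each cell lies in at most $2^d$ slices. So a type of size $s$ has at most $2^ds/\sigma$ bad slices. The number of types of size $s$ is therefore at most
$$(2^dN+1)^{2^ds/\sigma}\,3^s\le6^s.$$
Let $H$ be the entropy of the type under $\nu$. Since $\sum_\omega e^{-3|\omega|}\le2$, Gibbs' inequality gives
$$H\le3\,\mathbf E|\omega|+\log2.\tag{5}$$
We claim that, for every type,
$$\nu(X_\omega)\le512\,e^{2H-12|\omega|}.\tag{6}$$

Fix a type with $|\omega|>0$. Let $D_0$ be the set of its recorded near cells that have $q_c\le a$. At most a proportion $a$ of any slice has $q_c>a$. So $D_0$ contains at least a proportion $\beta/4-a=a$ of each bad slice, and $|D_0|\ge2^{-d}a|\omega|$. Take $D$, $U_c$ and $g_c$ from Lemma 6. Then $|D|$ is at least a positive constant times $|\omega|$.

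*A convex set of good points.* Define
$$\rho(y)=\frac1{|D|}\sum_{c\in D}\max_{b\in U_c}\Big(1-\frac{s_b(y)}\sigma\Big)_+,\qquad Y=G'\cap\{\rho\le1/4\}.$$
The function $\rho$ is convex and is at most 2 on $\Omega$. Its mean under $\nu$ is at most $4a$, so $\nu(\rho>1/8)\le32a\le1/16$.

Partition $X$ according to the type and to whether $\rho>1/8$. This partition has entropy at most $H+\log2$. Let $X_i$ be its parts of positive measure. By convexity, every point of $\sum_i\nu(X_i)X_i$ satisfies
$$h_S\le\frac\beta2+2\cdot\frac\beta{16}\le\beta\quad\text{for all }S,\qquad \rho\le\frac18+2\cdot\frac1{16}=\frac14.$$
So this Minkowski sum lies in $Y$. By Fact 1 and (4),
$$\hat\nu(Y)\ge\prod_i\big(\nu(X_i)/2\big)^{\nu(X_i)}\ge e^{-H}/4.\tag{7}$$

*The mass of $Y$ is spread out.* Cut $Y$ into pieces $B$ according to the values $\lfloor y_c/(7w)\rfloor$ for $c\in D$. At each point of $Y$, at least half of the $c\in D$ have slack at least $\sigma/2$ throughout $U_c$. Consider the part of $B$ on which the set of such $c$ is a given set $D'$. Translate this part by the vectors
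$$7w\sum_{c\in D'}j_cg_c,\qquad j_c\in\{0,\dots,k-1\}.$$

These $k^{|D'|}$ translates are disjoint. No entry moves by more than $\sigma/4$, so the entries that move keep slack at least $\sigma/4\ge6w$. Thus the translates stay in $G'$, and neither $J(y)$ nor the entries in $J(y)$ change. By Proposition 1, $\Psi$ changes by a factor of at most 2. Using (4) and summing over $D'$, we get
$$\hat\nu(B)\le m,\qquad\text{where } m=4\cdot2^{|D|}k^{-|D|/2}.\tag{8}$$

*Midpoints.* By (1), the sets $(X_\omega+B)/2$ consist of good points of $X$. On $X_\omega$, each $y_c$ with $c\in D$ lies in a fixed interval of length $7w$. So no point lies in more than $3^{|D|}$ of these sets. By (4), Fact 1, (8) and (7),
$$2\cdot3^{|D|}\ge\sum_B\sqrt{\hat\nu(X_\omega)\hat\nu(B)}\ge\sqrt{\frac{\nu(X_\omega)}2}\cdot\frac{e^{-H}}{4\sqrt m}.$$
That is, $\nu(X_\omega)\le512\,e^{2H}(18/\sqrt k)^{|D|}$. This gives (6) when $k$ is a large enough constant. For $|\omega|=0$, (6) is trivial.

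*Conclusion.* Take logarithms in (6) and average over $\omega$. This gives $3H\ge12\,\mathbf E|\omega|-\log512$. Together with (5), it gives $H\le\log8192$.

So (6) now reads $\nu(X_\omega)=O(e^{-12|\omega|})$. A point outside $G'$ has a bad slice, and hence has $|\omega|\ge\sigma$. The probability of this is $O\big(\sum_{s\ge\sigma}6^se^{-12s}\big)$, which is at most $\delta$. □

**Proof of Theorem 3** Take $\theta=a^2/2$, and choose $C$ so that $CL\ge\sigma+\tau$. The density $\Phi/|I|$ is that of a uniform table plus noise. Except with probability $\delta$, the noise has absolute value at most $\tau$ in every cell. So Lemma 7 applies with $X=\Omega$, and gives
$$\int_{G'\cap A}\Phi\ge(1-\delta)\int_{\Omega\cap A}\Phi.$$
Since $\Phi\approx\Psi$ on $G\cap A$, (3) follows. □

## 7 Conditions on the margins

Throughout this section $l_c=0$ and $u_c=\infty$. The family $\mathcal F$ is *decomposable* if its maximal members can be ordered so that each, after the first, meets the union of the earlier ones inside a single earlier one. For such families, every real array with nonnegative slice sums has the same slice sums as some nonnegative array [24].

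**Theorem 4** *There is a constant $C$, depending only on $d$, with the following property. For ordinary tables with consistent integer margins, and at least $CL$ cells in every slice, (3) holds in each of these cases.*

*(i) $\mathcal F$ is decomposable, and every slice $S$ has sum at least $\lambda|S|$, where $\lambda\ge CL$.*

*(ii) $d=3$, all line sums are prescribed, and $A$ contains a real array with all entries in $[\lambda,K\lambda]$, where $K\ge1$ and $\lambda\ge CK^2L$.*

For $x\in\mathbf R^N$, put
$$Z(x)=\int_V(\Psi\mathbf 1_G)(x+v)\,dv.$$
This function is log-concave and is constant along $V$. It is nondecreasing in each entry, since $\Psi$ and $\mathbf 1_G$ are. It is positive when all entries of $x$ exceed $6w$. At such a point $\log Z$ has a supergradient $p$, and any such $p$ is nonnegative and orthogonal to $V$.

**Lemma 8** *Let $x$ have integer margins and all entries greater than $6w$. Let $p$ be a supergradient of $\log Z$ at $x$. Then there are arrays $z\ge0$ and $\tilde x$ with the same margins as each other, such that $\|\tilde x-x\|_\infty\le7w$ and $p_cz_c\le2$ for all $c$.*

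**Proof** Let $y$ have density proportional to $\Psi$ on $G\cap(x+V)$. Let $t\ge1$ be an integer. If $y_c\ge t+6w$, then lowering $y_c$ by $t$ keeps $y$ in $G$, and changes neither $J(y)$ nor the entries in $J(y)$. Apply Proposition 1 to both sets of margins. It gives
$$e^{-tp_c}Z(x)\ge Z(x-te_c)\ge\tfrac12Z(x)\Pr(y_c\ge t+6w).$$
Summing over $t$ gives $p_c\,\mathbf E(y_c-7w)_+\le2$. Take $z_c=(\mathbf Ey_c-7w)_+$ and $\tilde x=x+z-\mathbf Ey$. The bound on $\tilde x-x$ holds because $\mathbf Ey_c\ge-\tau$. □

**Proof of Theorem 4** In both cases $A$ contains an array $x$ with all entries at least $\lambda$. In case (i), this follows by subtracting $\lambda$ from every cell and using decomposability. In case (ii), we take the given array.

Let $y$ have density proportional to $\Psi$ on $G\cap A$. Fix a cell $c$ and put $t=\sigma+\tau$. Let $p$ be a supergradient of $\log Z$ at $x-te_c$. Lowering $y_c$ by $t$ cannot increase $\Psi\mathbf 1_G$, and makes it zero if $y_c<\sigma$. So
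$$e^{-tp_c}Z(x)\le Z(x-te_c)\le Z(x)\Pr(y_c\ge\sigma),$$
and $\Pr(y_c<\sigma)\le tp_c$.

It is now enough to show that $p_c=O(1/\lambda)$ in case (i), and $p_c=O(K^2/\lambda)$ in case (ii). Indeed, for large $C$ we then have $\Pr(y_c<\sigma)\le a^2/2$ for every $c$. Since $\Phi\approx\Psi$ on $G\cap A$, Lemma 7 with $X=G$ gives (3).

Apply Lemma 8 at $x-te_c$. For large $C$, the entries of $\tilde x$ are at least $\lambda/2$. In case (ii), they are also at most $2K\lambda$.

*Case (i).* By decomposability, $p$ has nonnegative inner product with every array whose slice sums are nonnegative. By Farkas' lemma, $p=\sum_Sb_S\mathbf 1_S$ with all $b_S\ge0$. For each slice $S$,
$$b_S\,\frac\lambda2|S|\le b_S\sum_{c'\in S}z_{c'}\le\sum_{c'\in S}p_{c'}z_{c'}\le2|S|.$$
So $b_S\le4/\lambda$, and $p_c\le2^{d+2}/\lambda$.

*Case (ii).* Let $P_1,P_2,P_3$ be the operators that average along the three directions. Since $p\perp V$,
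$$(\mathrm{Id}-P_1)(\mathrm{Id}-P_2)(\mathrm{Id}-P_3)p=0.\tag{9}$$
Put $v=\tilde x-z\in V$. Products of arrays below are taken cell by cell. For any slice $S$, the mean $\bar p(S)$ of $p$ on $S$ satisfies
$$\frac\lambda2\,\bar p(S)\le2+\frac1{|S|}\sum_Svp.\tag{10}$$

If $S$ is the whole array, the last sum is zero. So $p$ has overall mean at most $4/\lambda$.

Next, let $S$ be a plane, say with first coordinate fixed. By (9), on $S$ the array $p-P_1p$ is a function of the second coordinate plus a function of the third. So it is orthogonal to $v$ on $S$, and
$$\sum_Svp=\sum_SvP_1p\le\sum_S\tilde xP_1p\le2K\lambda\cdot\frac4\lambda|S|.$$
By (10), every plane has $\bar p\le20K/\lambda$.

Next, let $S$ be a line, say in the third direction. By (9), $(\mathrm{Id}-P_1)(\mathrm{Id}-P_2)p$ is constant on $S$. So
$$\sum_Svp=\sum_Sv\,(P_1p+P_2p-P_1P_2p)\le\sum_S\tilde x\,(P_1p+P_2p)+\sum_Sz\,P_1P_2p.$$
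The means of $P_1p$ and $P_2p$ on $S$ are means of $p$ on planes, and so is each value of $P_1P_2p$. Also $\sum_Sz=\sum_S\tilde x\le2K\lambda|S|$. The right side is therefore at most $120K^2|S|$. By (10), every line has $\bar p\le244K^2/\lambda$.

Finally, (9) and $p\ge0$ give
$$p\le(P_1+P_2+P_3+P_1P_2P_3)p\le736K^2/\lambda$$
in every cell. □

**Remark** Whenever (3) holds, the proof of Theorem 2 shows that $|I|$ is within a factor $1\pm\epsilon$ of $Z(x)$, for $x\in A$. So, on the margins covered by Theorem 4, the number of tables agrees to within this factor with a log-concave function of the margins.
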